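# A Short Proof of the Phase Transition in Pricing Under AI Monoculture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Hu (2026) study two sellers who take their prices from one AI model, which is retrained on their profits. They show that prices become competitive below a critical output fidelity, and that a stable supracompetitive outcome appears above it. With training batches of size $b$, the choice between the two outcomes is uncertain only in a window of width $O(1/\sqrt b)$. Their proof relies on the ODE method, on chain transitive sets, and on a cited theorem about avoiding unstable equilibria. Can the result be obtained directly? We give a short, self-contained proof of the full result, for both large and finite batches. Once the accumulated noise is subtracted, each retraining step is an increasing map. This yields convergence and equilibrium selection. Convergence to the unstable equilibrium would force the tails of a martingale to be eventually nonpositive, which a fourth-moment bound rules out. The proof uses no differential equation and no theorem from stochastic approximation. It also allows more general step sizes and gives a selection bound that is uniform in the initial propensity.

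## 1. Introduction

Sellers who consult the same AI model receive correlated advice. A seller who is told to price high is then more likely to face a rival who does the same. High prices can therefore look profitable in the provider's data even though undercutting is a dominant strategy. Cao and Hu (2026) formalize this feedback and show that it produces a phase transition. Their main result has three parts: the large-batch phase diagram, almost-sure convergence for finite batches, and the effect of batch size on which equilibrium is reached (their Propositions 2, 3 and 4).

The state of their model is a single number, and its drift has at most two zeros. This suggests a question: how much of the general theory of stochastic approximation does the result need? We show that elementary martingale facts suffice.

**Model.** We keep the model of Cao and Hu unchanged. In each round, the AI model enters a high-price mode with probability $\theta$, its *propensity*. Each seller follows the mode with probability $\rho$, the *output fidelity*. After every $b$ rounds, the log-odds of $\theta$ moves by a step size times an estimate of the payoff advantage of the high price.

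**Results.** Propositions 1, 2 and 3 below contain Propositions 2, 3 and 4 of Cao and Hu, respectively. None of their lemmas is assumed. Table 1 compares the two proofs.

| Claim | Cao and Hu (2026) | This paper |
|---|---|---|
| Large-batch limits | Separate analysis of each regime, including possible crossings of the stable point | One monotone orbit, which cannot cross a zero of the drift |
| Almost-sure convergence | Taylor expansion, ODE tracking, cited limit-set theorems | A one-step barrier |
| Unstable point is avoided | Cited nonconvergence results | A telescoping inequality and a fourth moment |
| Lock-in | Hitting and last-exit times, with a separate case for large jumps | The same one-step barrier |
| Tracking as $b\to\infty$ | Two Gronwall arguments, with separate noise bounds | One pathwise inequality |
| Transition width | A further argument with boundary cutoffs | Rearranging the lock-in bound |

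*Table 1. The two proofs compared.*

## 2. Literature Review

We draw on three lines of work: pricing with a shared model, cooperation under correlated play, and one-dimensional stochastic approximation.

**Pricing with a shared model.** The model and the phase transition are due to Cao and Hu (2026), who connect algorithmic monoculture (Kleinberg and Raghavan 2021) with algorithmic collusion (Calvano et al. 2020). Several of our ingredients appear in their appendix, and we reprove them:

- the Lipschitz bound on the drift, and the resulting monotonicity of the noiseless update;
- the exponential bound on the accumulated noise;
- the subtraction of that noise, which they use for finite-horizon tracking;
- the placement of a barrier at or below the midpoint of the two interior equilibria.

Our simplification comes from applying monotonicity *after* subtracting the noise. The barrier then holds one step at a time, and no excursions need to be analyzed.

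**Cooperation under correlated play.** The stage game is an additive prisoner's dilemma. In such games, cooperation is favored when the benefit times the correlation between partners exceeds the cost. This is the rule of Hamilton (1964), in the assortative-matching form of Bergstrom (2003). Han et al. (2027) add buyer agents to the Cao–Hu model and establish a phase transition for its mean-field trajectories. They record both the additive payoff and the covariance form of the drift that we use in Lemma 2.

**One-dimensional stochastic approximation.** Cao and Hu invoke the general theory of Benaïm (1999) and Borkar (2008). In one dimension, it is classical to prove convergence by showing that a region of nonzero drift cannot be crossed infinitely often; see Pemantle (2007) and Renlund (2010). We follow that plan, with monotonicity replacing the crossing estimates.

Avoidance of unstable points is known in much greater generality than we need (Pemantle 1990, Brandière and Duflo 1996, Tarrès 2000, Raimond and Tarrès 2023). The usual scalar proof, given in full by Renlund (2010), uses two stopping times: the process first escapes a shrinking neighborhood and then fails to return. Lévy's zero-one law finishes that proof, and it finishes ours. Reducing the problem to the tail of a martingale series is in the spirit of Brandière and Duflo. We make the reduction by a discrete form of Tanaka's inequality, and then apply the fourth-moment method of Paley and Zygmund (see Berger 1997). These tools are standard. Our contribution is the short proof that results from combining them.

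## 3. Model

**The stage game.** Fix $r\in(1,2)$. Let $X_i=1$ if seller $i\in\{1,2\}$ charges the high price $H$, and $X_i=0$ if it charges the low price $L$. Against rival $j$, seller $i$ earns
$$
\Pi_i=2-(2-r)X_i+rX_j. \tag{1}
$$
Thus seller 1 earns $2r$, $r$, $2+r$ and $2$ at the profiles $(H,H)$, $(H,L)$, $(L,H)$ and $(L,L)$.

**Shared recommendations.** Fix $\rho\in(1/2,1]$. In each round, the mode is $H$ with probability $\theta$ and $L$ otherwise. Given the mode, each seller independently matches it with probability $\rho$. A seller therefore prices high with probability $p_H=\theta\rho+(1-\theta)(1-\rho)$ and low with probability $p_L=1-p_H$. The payoff advantage of the high price is
$$
\Delta(\theta)=\mathbb E[\Pi_1\mid X_1=1]-\mathbb E[\Pi_1\mid X_1=0].
$$

**Retraining.** Each round produces the inverse-probability-weighted score
$$
Y=\frac12\sum_{i=1}^2\Pi_i\left(\frac{X_i}{p_H}-\frac{1-X_i}{p_L}\right).
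$$
By the definition of conditional expectation, $\mathbb EY=\Delta(\theta)$.

Let $\mathcal H_n$ be the $\sigma$-field generated by batches $0,\dots,n-1$. Given $\mathcal H_n$, batch $n$ consists of $b$ independent rounds at propensity $\theta_n$, with average score $\overline D_n$. Write $\sigma(z)=1/(1+e^{-z})$. Starting from $\theta_0=\sigma(z_0)\in(0,1)$, the update is
$$
z_{n+1}=z_n+\gamma_n\overline D_n,\qquad \theta_n=\sigma(z_n). \tag{2}
$$
We add a superscript $(b)$ when the batch size varies. The step sizes are deterministic and satisfy
$$
0<\gamma_n\le1,\qquad \sum_n\gamma_n=\infty,\qquad \sum_n\gamma_n^2<\infty.
$$
This includes the choice of Cao and Hu, $\gamma_n=\eta/(n+1)^\alpha$ with $\eta\in(0,1]$ and $\alpha\in(1/2,1]$. Put $t_n=\sum_{k<n}\gamma_k$ and $\Gamma_n=\sum_{k\ge n}\gamma_k^2$.

Let $h=\Delta\circ\sigma$. The *large-batch recursion* replaces the score by its mean:
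$$
u_{n+1}=u_n+\gamma_nh(u_n),\qquad u_0=z_0,\qquad \theta_n^{\det}=\sigma(u_n). \tag{3}
$$

**Estimation noise.** Let $M_{n+1}=\overline D_n-h(z_n)$. The following lemma contains everything we need about this noise.

**Lemma 1 (Size and Sign of the Noise).** *Let $\rho<1$ and $B=8/(1-\rho)$. Let each $e_k\in\{-1,1\}$ be $\mathcal H_k$-measurable. Then the series $R_n=\sum_{k\ge n}\gamma_ke_kM_{k+1}$ converges almost surely, and the following hold.*

*(i) For all $n\ge0$ and $x>0$,*
$$
\mathbb P\left(\sup_{m\ge n}\Big|\sum_{k=n}^m\gamma_ke_kM_{k+1}\Big|\ge x\;\middle|\;\mathcal H_n\right)\le2\exp\left(-\frac{bx^2}{2B^2\Gamma_n}\right).
$$

*(ii) Almost surely, $R_n>0$ for infinitely many $n$.*

Define the accumulated noise and its maximum size by
$$
W_n=\sum_{k<n}\gamma_kM_{k+1},\qquad w=\sup_n|W_n|.
$$
Taking $e_k\equiv1$ in Lemma 1 shows that $W_n$ converges almost surely and that
$$
\mathbb P(w\ge x)\le2e^{-c_0bx^2},\qquad c_0=\frac1{2B^2\Gamma_0}. \tag{4}
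$$

## 4. Analysis

We first describe the drift and state a pathwise comparison. We then apply both to large and to finite batches. All proofs are in the appendix. Define
$$
s=\frac{2(2-r)\rho(1-\rho)}{(r-1)(2\rho-1)^2},\qquad \rho_c=\frac{1+\sqrt{(2-r)/r}}2,
$$
and, when $s\le1$,
$$
\theta_\pm=\frac{1\pm\sqrt{1-s}}2.
$$

**Lemma 2 (Shape of the Drift).** *Let $\rho<1$.*

*(i) The function $\Delta$ is continuous on $[0,1]$ and has the sign of $4\theta(1-\theta)-s$. Moreover, $1-s$ has the sign of $\rho-\rho_c$.*

*(ii) We have $|h'|\le1/2$. In particular, each map $z\mapsto z+\gamma_nh(z)$ is strictly increasing.*

Lemma 2 gives three sign patterns:

- If $\rho<\rho_c$, then $\Delta<0$ everywhere.
- If $\rho=\rho_c$, then $\Delta<0$ except for a zero at $1/2$.
- If $\rho_c<\rho<1$, then $\Delta$ is positive on $(\theta_-,\theta_+)$, zero at $\theta_\pm$, and negative elsewhere.

In the last case we write $z_\pm=\sigma^{-1}(\theta_\pm)$, and we note that $z_-=-z_+<0$.

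The threshold has a simple reading. The proof shows that $\Delta=r\operatorname{Corr}(X_1,X_2)-(2-r)$. The correlation is largest at $\theta=1/2$, where it equals $(2\rho-1)^2$. High prices can therefore be reinforced exactly when $(2\rho-1)^2$ exceeds the cost-benefit ratio $(2-r)/r$.

Now subtract the accumulated noise from the state. The sequence $y_n=z_n-W_n$ satisfies
$$
y_{n+1}=y_n+\gamma_nh(y_n+W_n),\qquad y_0=z_0. \tag{5}
$$
The noise no longer makes the state jump. It only shifts the point at which the drift is evaluated.

**Lemma 3 (Pathwise Comparison).** *Let $\rho<1$. On every path, the following hold for all $n$.*

*(i) (Barrier) For any $a\in\mathbb R$, if $y_n\ge a$ and $h(a+W_n)\ge0$, then $y_{n+1}\ge a$. The same holds with all three inequalities reversed.*

*(ii) (Tracking) $|z_n-u_n|\le w\,e^{t_n/2}$.*

We use the barrier twice. It gives convergence because $W_n$ settles down, and it gives equilibrium selection because $W_n$ is uniformly small when $b$ is large.

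### 4.1. Large-Batch Regime

**Proposition 1 (Phase Transition).** *If $\rho<1$, then for every $N<\infty$, and under any coupling of the processes for different $b$,*
$$
\max_{n\le N}\big|\theta_n^{(b)}-\theta_n^{\det}\big|\to0\quad\text{almost surely as }b\to\infty.
$$
*As $n\to\infty$, the recursion (3) behaves as follows.*

*(i) If $\rho<\rho_c$, then $\theta_n^{\det}\to0$.*

*(ii) If $\rho=\rho_c$, then $\theta_n^{\det}\to0$ when $\theta_0<1/2$, and $\theta_n^{\det}\to1/2$ when $\theta_0\ge1/2$.*

*(iii) If $\rho_c<\rho<1$, then $\theta_n^{\det}\to0$ when $\theta_0<\theta_-$, and $\theta_n^{\det}\to\theta_+$ when $\theta_0>\theta_-$. The point $\theta_-$ is an unstable fixed point.*

*(iv) If $\rho=1$, then $\theta_n^{\det}\to1$.*

The convergence is monotone in every case. In particular, in regime (iii) both the competitive outcome $0$ and the supracompetitive outcome $\theta_+\in(1/2,1)$ are locally stable.

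### 4.2. Finite-Batch Regime

With finite batches, noise can carry the propensity from one basin to the other. The propensity still converges, and its limit is almost surely not the unstable point.

**Proposition 2 (Almost-Sure Convergence).** *Let $\rho<1$ and $b\ge1$. Almost surely, $\theta_n$ converges to a zero $\theta_\infty$ of $\theta(1-\theta)\Delta(\theta)$, and:*

*(i) if $\rho<\rho_c$, then $\theta_\infty=0$;*

*(ii) if $\rho=\rho_c$, then $\theta_\infty\in\{0,1/2\}$;*

*(iii) if $\rho>\rho_c$, then $\theta_\infty\in\{0,\theta_+\}$.*

It remains to determine which limit is reached in case (iii). Let $p_+(b,\theta_0)=\mathbb P(\theta_\infty=\theta_+)$. Let $\bar z$ and $\bar u$ be the piecewise-linear functions with $\bar z(t_n)=z_n$ and $\bar u(t_n)=u_n$. Put $\bar\theta(t)=\sigma(\bar z(t))$ and $\theta^{\det}(t)=\sigma(\bar u(t))$.

**Proposition 3 (Batch Size and Selection).** *Let $\rho_c<\rho<1$ and $c=4(1-s)c_0$. The following hold for all $b\ge1$ and $\theta_0\in(0,1)$.*

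*(i) (Tracking) For $T,\varepsilon>0$ and $c_T=16c_0e^{-(T+1)}$,*
$$
\mathbb P\Big(\sup_{0\le t\le T}|\bar\theta(t)-\theta^{\det}(t)|>\varepsilon\Big)\le2e^{-c_Tb\varepsilon^2}\le\frac1{c_Tb\varepsilon^2}.
$$
*In particular, the supremum is $O_p(1/\sqrt b)$.*

*(ii) (Lock-in) We have*
$$
\big|p_+(b,\theta_0)-\mathbf 1\{\theta_0>\theta_-\}\big|\le2e^{-cb(\theta_0-\theta_-)^2}. \tag{6}
$$
*In particular, the left side is at most $2e^{-cb\delta^2}$ whenever $|\theta_0-\theta_-|\ge\delta>0$. It tends to $0$ as $b\to\infty$ for each $\theta_0\ne\theta_-$.*

*(iii) (Transition width) For $\epsilon\in(0,1/2)$, if $p_+(b,\theta_0)\in(\epsilon,1-\epsilon)$, then*
$$
|\theta_0-\theta_-|\le\sqrt{\frac{\log(2/\epsilon)}{cb}}.
$$

Cao and Hu state (i) with the polynomial bound. They state (ii) and (iii) for $\theta_0$ bounded away from $0$ and $1$, with constants that may depend on the margins. Here $c$ depends only on $r$, $\rho$ and $\Gamma_0$.

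**Example 1 (A Noise Budget).** Take $r=1.5$, $\rho=0.85$ and $\theta_0=1/2$, as in the simulations of Cao and Hu. High prices are reinforced when the correlation exceeds $1/3$, and the initial correlation is $0.49$. Here $\theta_+\approx0.846$ and $z_+\approx1.706$. If $|W_n|\le1.7$ for all $n$, then the barrier at $a=0$ holds forever. Almost every such path ends at $\theta_+$, whatever the order of the shocks.

## 5. Conclusion

The phase transition of Cao and Hu follows from the sign of a quadratic, the monotonicity of the update, and two properties of the noise. The accumulated noise is small, and its signed tails are positive infinitely often.

The method has two limitations. First, it uses the order of the real line, so seller-specific propensities would call for other ideas. Second, it needs bounded scores. For this reason the finite-batch statements assume $\rho<1$, as the corresponding propositions of Cao and Hu do.

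## Appendix: Proofs

Besides Hölder's inequality and the first Borel–Cantelli lemma, we use two textbook facts (see Williams 1991).

**(F1)** *Martingale convergence and the maximal inequality of Hoeffding (1963) and Azuma (1967).* Let $(\xi_i)_{i\ge1}$ be martingale differences for a filtration $(\mathcal G_i)_{i\ge0}$. Suppose $|\xi_i|\le a_i$ for constants with $V=\sum_ia_i^2\in(0,\infty)$. Then $\sum_i\xi_i$ converges almost surely and in $L^2$, and for $x>0$,
$$
\mathbb P\Big(\sup_m\Big|\sum_{i\le m}\xi_i\Big|\ge x\;\Big|\;\mathcal G_0\Big)\le2e^{-x^2/(2V)}.
$$

**(F2)** *Lévy's zero-one law.* If $A$ belongs to the $\sigma$-field generated by $\bigcup_n\mathcal H_n$, then $\mathbb P(A\mid\mathcal H_n)\to\mathbf 1_A$ almost surely.

**Proof of Lemma 1.**

*Part (i).* Since $0<\Pi_i<4$ and $p_H,p_L\ge1-\rho$, we have $|Y|\le B/2$, and hence $|Y-\mathbb EY|\le B$. Reveal the rounds one at a time. Then $\gamma_ke_kM_{k+1}$ is a sum of $b$ martingale differences, each bounded by $B\gamma_k/b$. Over the batches $k\ge n$, the squares of these bounds sum to $V_n=B^2\Gamma_n/b$. Now (F1) gives convergence, almost surely and in $L^2$, together with (i).

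*Part (ii).* The score is at least $2$ at $(H,H)$ and at most $-2$ at $(L,L)$. One of these two values is at distance at least $2$ from $\mathbb EY$, and each profile has probability at least $(1-\rho)^2$. So $\operatorname{Var}Y\ge4(1-\rho)^2$ at every propensity.

Write $\mathbb E_n$ and $\mathbb P_n$ for conditioning on $\mathcal H_n$. The martingale property, orthogonality of increments, and part (i) give
$$
\mathbb E_nR_n=0,\qquad \mathbb E_nR_n^2\ge\frac{4(1-\rho)^2\Gamma_n}b,\qquad \mathbb E_nR_n^4\le\int_0^\infty8x^3e^{-x^2/(2V_n)}\,dx=16V_n^2.
$$
Because the mean is zero, $\mathbb E_n|R_n|=2\,\mathbb E_n[R_n\mathbf 1\{R_n>0\}]$. The Hölder and Cauchy–Schwarz inequalities therefore give
$$
(\mathbb E_nR_n^2)^3\le(\mathbb E_n|R_n|)^2\,\mathbb E_nR_n^4\le4\,\mathbb P_n(R_n>0)\,\mathbb E_nR_n^2\;\mathbb E_nR_n^4.
$$
Hence, for every $n$,
$$
\mathbb P_n(R_n>0)\ge\frac{(\mathbb E_nR_n^2)^2}{4\,\mathbb E_nR_n^4}\ge\frac{(1-\rho)^4}{4B^4}=:\beta>0.
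$$
The event $A_N=\{R_n\le0\text{ for all }n\ge N\}$ thus satisfies $\mathbb P_n(A_N)\le1-\beta$ for all $n\ge N$. By (F2), $\mathbb P(A_N)=0$. Taking the union over $N$ proves (ii). ∎

**Proof of Lemma 2.** Put $q=\rho(1-\rho)>0$ and $v=(2\rho-1)^2\theta(1-\theta)$. Conditioning on the mode gives $\operatorname{Cov}(X_1,X_2)=v$ and $\operatorname{Var}X_1=q+v$. Since $X_1$ takes only the values $0$ and $1$, we have $\Delta=\operatorname{Cov}(\Pi_1,X_1)/\operatorname{Var}X_1$. By (1),
$$
\Delta(\theta)=\frac{rv}{q+v}-(2-r)=\frac{(r-1)(2\rho-1)^2}{2(q+v)}\,\big(4\theta(1-\theta)-s\big).
$$
At $\theta=1/2$ we have $q+v=1/4$. So $1-s$ has the sign of $\Delta(1/2)=r(2\rho-1)^2-(2-r)$, which is the sign of $\rho-\rho_c$. This proves (i).

For (ii), setting $\theta=\sigma(z)$ gives $dv/dz=(1-2\theta)v$. Hence
$$
|h'|\le\frac{rqv}{(q+v)^2}\le\frac r4<\frac12.
$$
Since $\gamma_n\le1$, the map $z\mapsto z+\gamma_nh(z)$ has positive derivative. ∎

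**Proof of Lemma 3.** By Lemma 2(ii), the right side of (5) is increasing in $y_n$. Under the hypotheses of (i), therefore,
$$
y_{n+1}\ge a+\gamma_nh(a+W_n)\ge a.
$$
The reversed statement follows in the same way.

For (ii), put $d_n=|y_n-u_n|+w$, so that $d_0=w$ and $|z_n-u_n|\le d_n$. Subtracting (3) from (5) gives
$$
d_{n+1}\le d_n+\tfrac12\gamma_n|z_n-u_n|\le e^{\gamma_n/2}d_n.
$$
Iterating proves the claim. ∎

**Proof of Proposition 1.** If $\rho=1$, then $X_1=X_2$ and $h\equiv2r-2>0$. So $u_n\to\infty$, which is (iv). Assume from now on that $\rho<1$.

*Step 1: The limit in $b$.* For each $x>0$, the bound (4) is summable in $b$. By Borel–Cantelli, $w^{(b)}\to0$ almost surely. Lemma 3(ii) and the continuity of $\sigma$ give the first claim.

*Step 2: The limit in $n$.* If $h(u_0)=0$, the orbit is constant. Otherwise, let $I$ be the component of $\{h\ne0\}$ that contains $u_0$. Each update map is strictly increasing and fixes the finite endpoints of $I$, so the orbit stays in $I$. It is therefore monotone, in the direction given by the sign of $h$ on $I$. Its limit cannot lie in $I$, since $\sum_n\gamma_nh(u_n)$ would then diverge.

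So $u_n$ tends to the upper end of $I$ if $h>0$ on $I$, and to the lower end if $h<0$ on $I$. The three sign patterns after Lemma 2 now give (i)–(iii). The point $\theta_-$ is unstable because every other orbit tends to $0$ or $\theta_+$. ∎

**Proof of Proposition 2.**

*Step 1: The limit exists.* Fix a path on which $W_n$ has a finite limit $W_\infty$; by Lemma 1, almost every path qualifies. Suppose that $\liminf y_n<\limsup y_n$. Since $h$ has at most two zeros, we can choose $a$ strictly between these values with $h(a+W_\infty)\ne0$. Then $h(a+W_n)$ has a constant sign for all large $n$. By Lemma 3(i), one of the half-lines $[a,\infty)$ and $(-\infty,a]$ is absorbing from then on. This is impossible, because $y_n$ lies strictly on each side of $a$ infinitely often.

Hence $y_n$ converges in $[-\infty,\infty]$. So does $z_n=y_n+W_n$, and $\theta_n\to\theta_\infty\in[0,1]$.

*Step 2: The limit is $0$ or a zero of $\Delta$.* By (5), $y_n=z_0+\sum_{k<n}\gamma_k\Delta(\theta_k)$. If $\Delta(\theta_\infty)<0$, then $y_n\to-\infty$, so $\theta_\infty=0$. If $\Delta(\theta_\infty)>0$, then $y_n\to\infty$, so $\theta_\infty=1$, which contradicts $\Delta(1)<0$. With Lemma 2, this proves (i) and (ii). For (iii), it remains to exclude $\theta_-$.

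*Step 3: The limit is not $\theta_-$.* Let $e_k=1$ if $z_k\ge z_-$, and $e_k=-1$ otherwise. Whenever $z_k<z_+$, we have $e_kh(z_k)\ge0$, and so
$$
|z_{k+1}-z_-|\ge e_k(z_{k+1}-z_-)\ge|z_k-z_-|+\gamma_ke_kM_{k+1}.
$$
If $z_k\to z_-$, this holds for all large $k$. Summing over $k\ge n$ then gives
$$
R_n\le-|z_n-z_-|\le0\qquad\text{for all large }n.
$$
By Lemma 1(ii), this event has probability zero. ∎

**Proof of Proposition 3.**

*Part (i).* Interpolation on $[0,T]$ involves only grid times $t_n\le T+1$, and $\sigma$ is $\tfrac14$-Lipschitz. By Lemma 3(ii), the supremum is at most $\tfrac14we^{(T+1)/2}$. Applying (4) with $x=4\varepsilon e^{-(T+1)/2}$ gives the first inequality. The second follows from $2e^{-\lambda}\le1/\lambda$ for $\lambda>0$.

*Part (ii).* The bound is trivial if $\theta_0=\theta_-$. Otherwise, put $a=\min\{z_0,0\}$ and $d=|a-z_-|>0$, and consider the event $\{w<d\}$.

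- If $z_0>z_-$, then $z_-<a\le0$, so every $a+W_n$ lies in $(z_-,z_+)$, where $h>0$. Since $y_0\ge a$, Lemma 3(i) gives $y_n\ge a$ for all $n$. Thus $z_n\ge a-w>z_-$, and Proposition 2 gives $\theta_\infty=\theta_+$ almost surely on this event.
- If $z_0<z_-$, then $y_0=a$, and every $a+W_n$ lies below $z_-$, where $h<0$. Lemma 3(i) gives $y_n\le a$ for all $n$. Thus $z_n\le a+w<z_-$, and $\theta_\infty=0$ almost surely on this event.

In both cases, the left side of (6) is at most $\mathbb P(w\ge d)\le2e^{-c_0bd^2}$. Finally, $\sigma$ is $\tfrac14$-Lipschitz, and both $\tfrac12-\theta_-$ and $|\theta_0-\theta_-|$ are at most $1$. Therefore
$$
d\ge4\big|\min\{\theta_0,\tfrac12\}-\theta_-\big|\ge4\big(\tfrac12-\theta_-\big)|\theta_0-\theta_-|=2\sqrt{1-s}\,|\theta_0-\theta_-|,
$$
which proves (6).

*Part (iii).* If $p_+(b,\theta_0)\in(\epsilon,1-\epsilon)$, then the left side of (6) exceeds $\epsilon$. Taking logarithms gives $cb(\theta_0-\theta_-)^2\le\log(2/\epsilon)$. ∎
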